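# Frozen Lexical Histories: The Price of Not Revising Coupled Usage–Sense Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled Usage–Sense Processes (CUSP) read all comparisons between periods from one joint law. Because that law is built by Markov composition, adding a period never alters an earlier readout. We determine what this stability costs any method, measured by the worst ratio of a coupled squared distance to its two-period optimum. Give each period a window during which its couplings may still be revised. Up to absolute constants, the best guarantee equals the number of sets of periods whose windows are pairwise disjoint. For $T$ periods it is of order $2^T$ without revision, and it grows like the Fibonacci numbers if the latest period stays provisional. Two Gaussian components in the plane already force these rates. We also solve the problem of a single update exactly. A frozen process with ratio $\Gamma$ extends to any $m$ new periods with ratio $\Gamma+m(1+\sqrt\Gamma)^2$, and this is sharp for every $\Gamma\ge1$ and $m\ge1$. All processes we construct retain the exact decompositions by mechanism and component pair.

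## 1 Introduction

Diachronic corpora grow, and an analysis of a word is reported before its next decade of usages exists. When that decade arrives, the analyst can either recompute the earlier correspondences or extend them unchanged. The CUSP construction of Ezoe and Hisano [1] does the latter automatically, since it couples each period only to its predecessor. Its long-span distances, however, can exceed the directly optimized ones by an unbounded factor. How accurate can a coherent history be if its past is frozen, and how much does limited revision help?

Earlier work treats several neighboring problems. Li and Anantharam [2], following Kleinberg and Tardos [3], seek one coupling that is nearly optimal for every pair of marginals. They obtain a ratio $O(\log T)$ for metric costs when all $T$ marginals are known in advance. For squared Euclidean cost, they show that no finite ratio serves all measures on the plane. Random tree embeddings [4, 5] and their online versions [6–8] control expected or worst-case stretch, and repeated bisection is a known source of exponential lower bounds there. Displacement operators instead require second moments. Basso [9] extends Lipschitz maps to $m$ further points at a loss of $m+1$, and at a loss of $\sqrt{m+1}$ from Hilbert space to a Banach space. The latter extension averages values, which does not preserve prescribed marginals. To our knowledge, the optimal ratio under restricted revision has not been determined for any of the revision policies considered below.

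**We show that the price of not revising is a count determined by the publication schedule.** There are three contributions. (i) For every schedule, we give upper and lower bounds that match up to an absolute constant. (ii) We find the exact worst-case cost of appending $m$ periods to an arbitrary frozen process. (iii) For publication in blocks, this determines the price within a small explicit factor, which tends to one as the first block grows. The count in (i) generalizes the one that Ambainis, Bloch and Schweizer [10] found for binary search with delayed answers.

## 2 Processes under a publication schedule

### 2.1 Coupled and direct distances

Fix a word, a dimension $d\ge2$ and a horizon $T\ge2$. A *history* is a sequence of finite labeled mixtures

$$\gamma_t=\sum_k\pi_{t,k}\nu_{t,k},\qquad \nu_{t,k}\in\mathcal P_2(\mathbb R^d),\qquad t\in[T].$$

A *process* on $S\subseteq[T]$ is a joint law of states $Y_t=(Z_t,X_t)$, $t\in S$, such that

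$$\Pr(Z_t=k)=\pi_{t,k},\qquad \mathcal L(X_t\mid Z_S)=\nu_{t,Z_t}.\tag{1}$$

These are the properties in [1, Proposition 2.2]. They are all that the proofs of the mean–deviation split and the component-pair attribution [1, Theorems 3.1 and 3.2] use. Restrictions and mixtures of processes are again processes.

The coupled and direct distances are given by

$$d_{\rm tr}(t,s)^2=\mathbb E\|X_t-X_s\|^2,\qquad 
\delta(t,s)^2=\min_{Q\in\Pi(\pi_t,\pi_s)}\sum_{k,\ell}Q(k,\ell)\,W_2^2(\nu_{t,k},\nu_{s,\ell}).$$

The first is the trace of the full displacement operator. The second is the mixture Wasserstein cost [11, 12], which CUSP reports when given only periods $t$ and $s$. The function $\delta$ is a pseudometric, and conditioning on $(Z_t,Z_s)$ gives $d_{\rm tr}\ge\delta$. The *distortion* of a process is the least $\Gamma\in[0,\infty]$ with $d_{\rm tr}^2\le\Gamma\delta^2$ on all pairs, taken to be $\infty$ if no finite value works.

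### 2.2 Attachment and Markov composition

For each pair, fix a two-period process $\Lambda_{ts}$ that attains $\delta(t,s)$ and depends only on $\gamma_t$ and $\gamma_s$. To *attach* $t$ to $s$ is to draw $Y_t$ from its conditional law given $Y_s$ under $\Lambda_{ts}$, using fresh randomness.

Attachment preserves (1). The new label depends on the old states only through $Z_s$, so the old conditional laws are unchanged. Given all labels, $X_s$ has law $\nu_{s,Z_s}$, and the component coupling carries this to $\nu_{t,Z_t}$.

CUSP attaches each $t$ to $t-1$. Its distortion can be infinite already for $T=3$. Let $\gamma_1=\gamma_3$ have two components with distinct centers, and let $\gamma_2$ have one component. Then $Z_1$ and $Z_3$ are independent, so $d_{\rm tr}(1,3)>0=\delta(1,3)$.

### 2.3 Schedules

A *schedule* is a nondecreasing map $b:[T]\to[T]$ with $b(t)\ge t$. Period $t$ is provisional during its *window* $[t,b(t)]$ and frozen afterwards. A *rule* assigns a process on $[T]$ to each history.

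**Definition 2.1 (Price of a schedule).** A rule *respects* $b$ if, for every $t$, the law of $Y_{1:t}$ depends only on $\gamma_1,\dots,\gamma_{b(t)}$. The *price* $\Gamma^*(b)$ is the infimum, over such rules, of their worst distortion over all histories. We write $\Gamma_K^*(b)$ when histories are restricted to Gaussian mixtures with at most $K$ components.

CUSP respects $b(t)=t$. Rules in general need not be Markov or use optimal transport.

## 3 Quantifying the price of not revising

### 3.1 General schedules

Let $N(b)$ be the number of subsets of $\{2,\dots,T\}$, including the empty set, whose windows are pairwise disjoint. Put

$$\kappa_K=\left(\frac{\sin(\pi/K)}{\pi/K}\right)^2,$$

so that $\kappa_2=4/\pi^2$ and $\kappa_K\to1$.

**Theorem 3.1 (Price of a schedule).** There is an absolute constant $C$ such that, for every schedule $b$, every $d\ge2$ and every $K\ge2$,

$$N(b)-1\le\Gamma^*(b)\le C\,N(b),\qquad \kappa_K\,(N(b)-1)\le\Gamma_K^*(b)\le\Gamma^*(b).$$

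The upper bound is achieved by attaching each period to one randomly chosen earlier period.

The lower bound uses equal prevalences and identity covariances, so center movement alone causes the loss. A second component is necessary. For single Gaussians, the known coupling $X_t=\mu_t+\Sigma_t^{1/2}\zeta$, with one standard normal vector $\zeta$, needs no revision. It has distortion at most $2$ by the Araki–Yamagami inequality $\||A|-|B|\|_F\le\sqrt2\|A-B\|_F$ [13].

### 3.2 The exact cost of one release

Now suppose the past has already been published, by any method.

**Theorem 3.2 (Sharp extension).** Let a process on a nonempty set of periods have distortion at most $\Gamma<\infty$. For any $m\ge1$ further periods, it has an extension of distortion at most

$$\Phi_m(\Gamma)=\Gamma+m\,(1+\sqrt\Gamma)^2 .$$

For every $\Gamma\ge1$ and $m\ge1$, no smaller bound is valid, even for two frozen periods and planar Gaussian mixtures with identity covariances.

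Thus one new period can turn a perfectly accurate history into one of distortion arbitrarily close to $5$, but it never forces more.

A *block schedule* divides $[T]$ into consecutive releases of sizes $m_1,\dots,m_B$ and freezes each release when it is complete.

**Corollary 3.3 (Block releases).** For a block schedule, $N=N(b)=m_1\prod_{a\ge2}(m_a+1)$ and

$$N-1\le\Gamma^*(b)\le N\min\left\{5,\ \left(1+\frac{1.71}{\sqrt{m_1}}\right)^2\right\}.$$

## 4 Examples

**No revision.** For $b(t)=t$, the price lies between $2^{T-1}-1$ and $5\cdot2^{T-1}$. Choosing the attachments at random therefore gives a finite guarantee where Markov composition has none, but every such guarantee is exponential.

**Rolling revision.** Suppose the latest $r$ periods stay provisional, so that $b(t)=\min(t+r,T)$. The count satisfies $N_T=N_{T-1}+N_{T-r-1}$, with $N_T=1$ for $T\le1$. For fixed $r$ the price is $\Theta(\varphi_r^T)$, where $\varphi_r>1$ solves $\varphi^{r+1}=\varphi^r+1$. One provisional period lowers the base from $2$ to the golden ratio.

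The count includes $\binom{T-1-(k-1)r}{k}$ subsets of each feasible size $k$. Hence a window $r=r(T)$ gives a price polynomial in $T$ if and only if $\liminf r(T)/T>0$.

**Eight decades.** The Court study of [1] has $T=8$. The table gives worst-case bounds at this horizon. The upper bounds come from iterating $\Phi_m$, and the third row inherits its upper bound from the second.

| Schedule | Price at least | Price at most |
|---|---|---|
| No revision | 127 | 444 |
| Four releases of two periods | 53 | 151 |
| One provisional period | 33 | 151 |
| Two releases of four periods | 19 | 33 |

Under that study's cap of five components, the lower bounds are multiplied by $\kappa_5>0.87$.

## 5 Conclusion

Freezing a coherent history has a cost that the revision windows determine up to an absolute constant, and the cost of a single release has an exact formula. These are worst-case relative errors, witnessed by pairs of very similar periods. They do not show that a particular corpus is badly distorted. The general constant is large, since our proof gives $C\le2\cdot10^7$. We have not determined whether $\Gamma^*(b)=N(b)-1$ for every schedule. The sharpness of Theorem 3.2 does not exclude this, because a rule may choose its earlier couplings with later releases in mind.

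## A Appendix guide and notation

Appendix B proves both lower bounds. Appendix C proves the upper bound of Theorem 3.1. Appendix D proves the upper bound of Theorem 3.2 and Corollary 3.3. The three appendices are independent of one another.

Let $v_t$ count the subsets of $[T]$ with pairwise disjoint windows and least element $t$. Put $u_t=1+\sum_{i>t}v_i$ and $N=N(b)$. Then

$$v_t=u_{b(t)},\qquad u_{t-1}-u_t=u_{b(t)},\qquad u_1=N,\qquad u_T=1.\tag{2}$$

Write $v(U)=\sum_{i\in U}v_i$. Since $v_1\le N$, we have $v([T])\le2N$.

## B Proofs of the lower bounds

### B.1 Rotating polygons

Fix an integer $K\ge2$ and a real $L\ge2$, and identify a plane in $\mathbb R^d$ with $\mathbb C$. A period at *position* $x\in\mathbb R$ has the mixture

$$\frac1K\sum_{k\in\mathbb Z/K}\mathcal N\!\left(e^{2\pi\mathrm i(k+x/L)/K},\,I\right).$$

**Lemma B.1.** Suppose two periods have positions $x$ and $x+1$, and their labels differ with probability at least $p$. Then

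$$d_{\rm tr}^2/\delta^2\ge\kappa_K\left(1-p+p(L-1)^2\right).$$

*Proof.* Put $h=\pi/(KL)$. Centers with equal labels are at distance $2\sin h$. All other pairs of centers are at distance at least $2\sin((L-1)h)\ge2\sin h$. Hence $\delta=2\sin h$. By (1) and Jensen's inequality,

$$d_{\rm tr}^2\ge4(1-p)\sin^2h+4p\sin^2((L-1)h).$$

Since $\sin y/y$ decreases on $(0,\pi/2]$, we have $\sin((L-1)h)\ge\sqrt{\kappa_K}(L-1)\sin h$. Finally, $\kappa_K\le1$. ∎

### B.2 The lower bound in Theorem 3.1

Fix a rule respecting $b$ and take $L=N$. Place period 1 at position $0$. With the label $Z_1-1$, it also represents position $N$. The *weight* of an interval whose endpoints are represented by periods is the probability that the two endpoint labels differ. Weight is subadditive under subdivision, and $[0,N]$ has weight $1$ under every history.

We maintain a history, an index $p$ and an interval $[a,a+u_p]$ with the following property: its endpoints are represented by periods at most $p$, and its weight is at least $u_p/N$ however the periods after $p$ are chosen. Initially $p=1$ and $a=0$.

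Place each period $i>p$ at position $a+u_i$. By (2), these positions cut the interval into one piece of length $1$ and the pieces

$$[a+u_i,\ a+u_{i-1}],\qquad p<i\le T,$$

of lengths $u_{b(i)}$. Under the resulting history, some piece has weight at least its length divided by $N$. If that length is $1$, stop.

Otherwise the piece has an index $i$, and its endpoints are represented by periods at most $i$. Because the rule respects $b$, its weight does not depend on the periods after $b(i)$. Continue with this piece and with $p$ replaced by $b(i)>p$.

The procedure ends with a history containing a unit interval of weight at least $1/N$. Lemma B.1 gives distortion at least

$$\kappa_K\left(1-\frac1N+\frac{(N-1)^2}{N}\right)=\kappa_K(N-1).$$

This bounds $\Gamma_K^*(b)$, and letting $K\to\infty$ bounds $\Gamma^*(b)$. ∎

### B.3 Sharpness in Theorem 3.2

Take $L=(m+1)(1+\sqrt\Gamma)\ge2(m+1)$. Put the frozen periods at positions $0$ and $m+1$. Couple component $k$ of the first to component $k-1$ of the second by translation. With $h=\pi/(KL)$,

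$$\delta=2\sin((m+1)h),\qquad d_{\rm tr}=2\sin(\sqrt\Gamma(m+1)h)\le\sqrt\Gamma\,\delta .$$

Put the new periods at positions $1,\dots,m$. The labels at positions $0$ and $m+1$ always differ. In any extension, some two consecutive positions therefore have different labels with probability at least $1/(m+1)$. By Lemma B.1, the distortion is at least

$$\kappa_K\,\frac{m+(L-1)^2}{m+1}=\kappa_K\Phi_m(\Gamma).$$

Let $K\to\infty$. ∎

## C Proof of the upper bound for general schedules

We partition the periods hierarchically by random balls, as in [4, 5], with volume-dependent ranges for the radii in the spirit of [14]. Two further properties are needed here. A pair must be separated with probability quadratic in its distance, and each decision must respect the schedule. Only the triangle inequality for $\delta$ is used.

### C.1 A random radius with delayed decisions

**Lemma C.1.** Let $U\subseteq[T]$ have least element $c$. Let $(x_i)_{i\in U}$ be real numbers and let $J$ be a nonempty bounded open interval. Put

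$$\Psi=v_c+v(\{i\in U:\ i\le b(c),\ x_i\in J\}).$$

There is a random $R\in J$ with the following properties.

1. For $i,j\in U$, $\ \Pr(x_i\le R<x_j)\le\Psi\,(x_j-x_i)^2/|J|^2$.
2. For every $t$, the law of $(\mathbf 1\{x_i\le R\})_{i\in U,\,i\le t}$ depends only on $J$, the set $U\cap[1,b(t)]$, and the numbers $x_i$ on that set.

*Proof.* For an open interval $I$, define

$$\Psi_i(I)=u_{b(i)}+v(\{j\in U:\ j\le b(i),\ x_j\in I\}).$$

This is at least $1$, it is nonincreasing in $i$, and $\Psi_c(J)=\Psi$.

Start with $I=J$ and treat the elements $i\in U$ in increasing order. If $x_i\notin I$, keep $I$. Otherwise $x_i$ splits $I$ into open intervals $I'$ and $I''$. Keep one of them, with probabilities proportional to $|I'|^2/\Psi_i(I')$ and $|I''|^2/\Psi_i(I'')$. Let $R$ be the midpoint of the final interval.

The side of $x_i$ on which $R$ lies is settled at step $i$, using only indices up to $b(i)$. This proves property 2.

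At a split, the term $v_i=u_{b(i)}$ contributed by $j=i$ occurs in $\Psi_i(I)$ and in neither part. Hence $\Psi_i(I')+\Psi_i(I'')\le\Psi_i(I)$. By Cauchy–Schwarz,

$$\frac{|I'|^2}{\Psi_i(I')}+\frac{|I''|^2}{\Psi_i(I'')}\ge\frac{|I|^2}{\Psi_i(I)}.$$

So $I'$ is kept with probability at most $\dfrac{|I'|^2\,\Psi_i(I)}{|I|^2\,\Psi_i(I')}$.

The possible final intervals are the components of $J\setminus\{x_i:i\in U\}$, and each is reached by a unique sequence of choices. Multiply the bounds along this sequence and use the monotonicity of $\Psi_i$ in $i$. A component $I$ has probability at most $\Psi|I|^2/|J|^2$. Summing over the components between $x_i$ and $x_j$ proves property 1. ∎

### C.2 The hierarchy

We first build a deterministic binary tree. A node is a pair $(U,\Delta)$, where $U\subseteq[T]$ is nonempty and the *scale* $\Delta$ is an integer power of $6$. The root is $([T],\Delta_0)$, with $\Delta_0$ at least the $\delta$-diameter of $[T]$.

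At a node, put $c=\min U$, $U^\circ=U\cap[1,b(c)]$ and $n=v(U^\circ)$. We choose a center $z$ and a range $(\alpha,\beta)$, and write $x_i=\delta(z,i)$. We also specify a random radius $R\in(\alpha,\beta)$.

**Heavy nodes.** Suppose that for some $z\in U^\circ$ the set $A=\{i\in U^\circ:\delta(z,i)\le\Delta\}$ has $v(A)>n/2$. Take the least such $z$ and the range $(2\Delta,3\Delta)$. Draw $R$ by Lemma C.1 on this range. Here

$$\Psi\le2n\le4v(A).\tag{3}$$

**Light nodes.** Otherwise take $z=c$ and let $f(y)=v(\{i\in U^\circ:x_i\le y\})$. On $[0,\Delta)$ we have $v_c\le f\le n/2$. As $k$ runs through the values $v_c,2v_c,4v_c,\dots$ not exceeding $n/2$, the half-open intervals $\{y\in[0,\Delta):k\le f(y)<2k\}$ partition $[0,\Delta)$. Moreover,

$$\sum_k(k/n)^{1/4}\le\frac{2^{-1/4}}{1-2^{-1/4}}<6.$$

Take the least $k$ whose interval $[\alpha,\beta)$ has length at least $\Delta(k/n)^{1/4}/6$, and put $\eta=\sqrt{k/n}$. Let $J$ be the open upper half of $(\alpha,\beta)$ with probability $\eta$, and the open lower half otherwise. Draw $R$ by Lemma C.1 on $J$. For either half,

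$$|J|^2\ge\eta\Delta^2/144,\qquad \Psi\le v_c+f(\beta-)-f(\alpha)\le2k.\tag{4}$$

**Children.** In both cases, the inner and outer children are

$$(\{i\in U:x_i<\beta\},\ \Delta/6),\qquad(\{i\in U:x_i>\alpha\},\ \Delta),$$

with empty children omitted. The two sets may overlap, and neither depends on $R$. By induction, every node satisfies

$$\operatorname{diam}U\le36\Delta.\tag{5}$$

At a light node, passing to the outer child lowers $v(U)$ by at least $k$. Passing to the inner child lowers it by at least $n/2\ge k$.

**Paths.** Draw the radii independently at all nodes. Each period $i$ starts at the root and moves to the inner child if $x_i\le R$, and to the outer child otherwise. It visits only nodes that contain it. An outer child omits the center, so each path spends at most $T$ steps at each scale.

### C.3 The rule

For $6^j\le\Delta_0$, let $\rho_j(t)$ be the least period whose path shares with that of $t$ its first node of scale $6^j$. Periods at distance zero have identical paths. By (5), for all sufficiently negative $j$, $\rho_j(t)$ is the least period at distance zero from $t$.

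Draw $Y_1$, and attach $t=2,\dots,T$ in order as follows. If an earlier period is at distance zero from $t$, attach $t$ to the least such period. Otherwise attach $t$ to $\rho_j(t)$, for the least $j$ with $\rho_j(t)\ne t$. Averaging over the radii gives a process.

**The rule respects $b$.** A node with $\operatorname{diam}U\le\Delta$ is heavy and sends all of $U$ to its inner child. Enlarging $\Delta_0$ therefore does not change the law of the attachments.

Take two histories that agree through period $b(t)$, and use the same $\Delta_0$ for both. We argue by induction down the tree, along nodes that contain a period at most $t$. Suppose the sets $U\cap[1,b(t)]$ agree at such a node. Since $b(c)\le b(t)$, the two histories give the same type, center, range and $\eta$. They thus give the same children within $[1,b(t)]$.

By property 2 of Lemma C.1 and independence across nodes, the paths of periods $1,\dots,t$ have the same joint law under both histories. So do their attachments, and hence so does $Y_{1:t}$.

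### C.4 The distortion

If $\delta(t,s)=0$, then $d_{\rm tr}(t,s)=0$ by construction. Suppose $\delta=\delta(t,s)>0$. By (5), the paths of $t$ and $s$ part at some node. Write its scale as $\Delta_*=6^j$, so that $\rho_j(t)=\rho_j(s)$.

For each $i\le j$, either $\rho_{i-1}(t)=\rho_i(t)$ or the former is attached to the latter. Their distance is at most $36\cdot6^i$. Given the radii, Minkowski's inequality bounds the $L^2$ distance between $X_t$ and $X_s$ by $2\sum_{i\le j}36\cdot6^i<87\Delta_*$. Therefore

$$d_{\rm tr}(t,s)^2\le87^2\,\mathbb E\Delta_*^2.\tag{6}$$

We bound the contribution of each node to $\mathbb E\Delta_*^2$, conditionally on both periods reaching it.

**Light nodes.** Let $G$ be the decrease in $v(U)$ if both periods move to the same child, and let $G=v(U)$ if they part. Then $G\ge k$, and the sum of $G$ over the light nodes of the common path is at most $v([T])$.

We have $|x_t-x_s|\le\delta$. By Lemma C.1 and (4), the probability of choosing the upper half and parting is at most

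$$288k\,\delta^2/\Delta^2\le288\,\mathbb E[G]\,\delta^2/\Delta^2.$$

The probability of choosing the lower half and parting is at most

$$288(k/\eta)\,\delta^2/\Delta^2=288\eta n\,\delta^2/\Delta^2.$$

It is zero unless $\min(x_t,x_s)$ lies below the midpoint of the range. In that case, choosing the upper half sends at least one of the two periods inward, which gives $G\ge n/2$. Hence $\eta n\le2\,\mathbb E[G]$. In all cases,

$$\Delta^2\Pr(\text{part})\le864\,\delta^2\,\mathbb E[G].$$

Light nodes thus contribute at most $864\,\delta^2v([T])$ in total.

**Heavy nodes.** Call a heavy node *exposed* if $\max(x_t,x_s)>2\Delta$. The periods cannot part at any other heavy node. At an exposed node, (3) gives $\Delta^2\Pr(\text{part})\le4v(A)\delta^2$.

A given period $i$ belongs to $A$ at no more than two exposed nodes of the common path. First, it does so at most once per scale, because the outer child omits $A$. Second, if it does so at scale $\Delta$, then it is farther than $\Delta$ from $t$ or from $s$. By (5), it then lies in no common node of scale at most $\Delta/36$. Heavy nodes therefore contribute at most $8\delta^2v([T])$.

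Together with (6) and $v([T])\le2N$, these bounds give

$$d_{\rm tr}(t,s)^2\le87^2\cdot872\cdot2N\,\delta^2\le2\cdot10^7N\,\delta^2.\qquad∎$$

## D Proof of the sharp extension bound

Let $S$ be the set of frozen periods and $M$ the set of $m$ new ones. Form a multigraph with one edge for each pair of periods not contained in $S$, and merge $S$ into a single vertex $o$. Its vertex set is $M\cup\{o\}$.

The state at $t\in M$ is $Y_t$. The state at $o$ is the whole vector $Y_S$, with its frozen law. Each edge couples the states at its ends. Between two new periods we use $\Lambda_{ts}$. Between $t\in M$ and $s\in S$ we use the law obtained by attaching $t$ to $s$ in the frozen process. An edge traversed from period $t$ to period $s$ has *increment* $X_s-X_t$.

Along a walk $\omega$, generate states as a Markov chain with these edge couplings, drawing a new state at every visit to a vertex. Let $D(\omega)$ be the expected squared norm of the sum of the increments. It is unchanged by reversing the walk. For a single edge $e$, it equals $\delta_e^2$.

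Fix weights $w_e>0$. Put $w(F)=\prod_{e\in F}w_e$ for an edge set $F$, and

$$\mathcal E=\sum_ew_e\delta_e^2,\qquad \Theta=\sum_\tau w(\tau),$$

where $\tau$ ranges over spanning trees.

### D.1 A forest inequality

Let $\mathcal R$ consist of one or two vertices, called roots. Let $\mathcal F_{\mathcal R}$ be the set of spanning forests with exactly one root in each tree. Let $\mathcal H_{\mathcal R}$ be the collection of edge sets obtained by adding one edge to such a forest.

Each $H\in\mathcal H_{\mathcal R}$ contains either a path between two roots or a unique cycle. Let $\omega_H$ be that path, or the walk once around that cycle starting from its vertex nearest the root of its component.

For deterministic increments, the next lemma is a form of Kirchhoff's classical projection identity, and related cycle expansions appear in [15]. Here a chain need not return to its initial state around a cycle, so the starting vertex matters.

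**Lemma D.1.** We have

$$\sum_{H\in\mathcal H_{\mathcal R}}w(H)D(\omega_H)\le\mathcal E\sum_{F\in\mathcal F_{\mathcal R}}w(F).$$

*Proof.* Consider spanning forests $F'$ with one rootless tree $B$ and exactly one root in each other tree. Generate states on $B$ by gluing the edge couplings along $B$. For each edge $e$ in the set $\partial B$ of edges leaving $B$, draw a state at its outer end, conditionally independently given the states on $B$. Let $a_e$ be its outward increment, and put

$$\mathcal Q=\sum_{F'}w(F')\,\mathbb E\Big\|\sum_{e\in\partial B}w_ea_e\Big\|^2\ge0.$$

We show that adding $\mathcal Q$ to the left side of the lemma gives exactly the right side.

*Cross terms.* Take distinct edges $e,f$ of $\omega_H$. Deleting them from $H$ leaves a forest $F'$ whose rootless tree contains the part of $\omega_H$ between them. For a cycle, this uses the choice of starting vertex. Conversely, adding two distinct edges of $\partial B$ to $F'$ gives a member of $\mathcal H_{\mathcal R}$ whose walk enters $B$ by one of them and leaves by the other. These two operations are inverse.

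The states along this subwalk have the same law in both constructions. The entering increment is the negative of the outward one. The cross term on the left is therefore $-2w(H)\,\mathbb E\langle a_e,a_f\rangle$. It cancels the corresponding term of $\mathcal Q$, because $w(H)=w(F')w_ew_f$.

*Diagonal terms.* Pairs $(H,e)$ with $e\in\omega_H$ correspond, by deleting $e$, to pairs $(F,e)$ with $F\in\mathcal F_{\mathcal R}$ and $e\notin F$. Pairs $(F',e)$ with $e\in\partial B$ correspond, by adding $e$, to pairs $(F,e)$ with $e\in F$. Each contributes $w(F)w_e\delta_e^2$. Their total is the right side. ∎

We use two consequences. With one root $x$, the sets $H$ are the connected spanning subgraphs with a single cycle. Writing $\omega_H^x$ for the associated walk,

$$\sum_Hw(H)D(\omega_H^x)\le\Theta\mathcal E\qquad\text{for every vertex }x.\tag{7}$$

Next take as roots the two ends of an edge $e$. Every spanning tree $\tau$ belongs to $\mathcal H_{\mathcal R}$, and its walk is the tree path $\tau[e]$ between those ends. Also, $w_e\sum_{F\in\mathcal F_{\mathcal R}}w(F)=\sum_{\tau\ni e}w(\tau)$. Every spanning tree has $m$ edges, so summing over $e$ gives

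$$\sum_\tau w(\tau)\sum_ew_eD(\tau[e])\le m\,\Theta\mathcal E.\tag{8}$$

### D.2 The upper bound in Theorem 3.2

A spanning tree $\tau$ defines an extension by attaching the new periods along $\tau$, outward from $o$. Let $d_\tau(e)$ be the coupled distance between the two periods of $e$ in this extension.

If $e\in\tau$, or if the cycle of $\tau\cup\{e\}$ avoids $o$, then $d_\tau(e)^2=D(\tau[e])$.

It remains to treat a connected spanning subgraph $H$ whose single cycle passes through $o$. List the periods along the cycle as

$$s=t_0,\ t_1,\dots,t_q,\ t_{q+1}=s',$$

where $s,s'\in S$ may coincide, $t_1,\dots,t_q\in M$, and $1\le q\le m$.

Draw the frozen process. Conditionally on it, run two independent chains of attachments. The first starts at $s$ and visits $t_1,\dots,t_q$, with positions $X_1^+,\dots,X_q^+$. The second starts at $s'$ and visits $t_q,\dots,t_1$, with positions $X_q^-,\dots,X_1^-$. Put

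$$\xi_H=X_{s'}-X_s,\qquad P_j=X_j^+-X_s,\qquad Q_j=X_{s'}-X_j^-,\qquad P_0=Q_{q+1}=0.$$

For $e_j=\{t_j,t_{j+1}\}$ and $\tau=H\setminus\{e_j\}$, the definitions give

$$d_\tau(e_j)^2=\mathbb E\|\xi_H-P_j-Q_{j+1}\|^2,\qquad D(\tau[e_j])=\mathbb E\|P_j+Q_{j+1}\|^2.$$

We have $w(\tau)w_{e_j}=w(H)$ and $\sum_{j=0}^q(P_j+Q_{j+1})=\sum_{j=1}^q(P_j+Q_j)$. Consequently,

$$\begin{aligned}
\sum_\tau w(\tau)\sum_ew_ed_\tau(e)^2
={}&\sum_\tau w(\tau)\sum_ew_eD(\tau[e])+\sum_Hw(H)(q+1)\,\mathbb E\|\xi_H\|^2\\
&-2\sum_Hw(H)\sum_{j=1}^q\mathbb E\langle\xi_H,P_j+Q_j\rangle,
\end{aligned}\tag{9}$$

where the sums over $H$ include only those whose cycle passes through $o$. We bound the three terms in turn.

The first term is at most $m\Theta\mathcal E$ by (8).

For the second, the increments along $\omega_H^o$ telescope. If $s\ne s'$, the initial state of period $s$ and the final state of period $s'$ are linked by successive attachments, so they form a two-period process. Thus $D(\omega_H^o)\ge\delta(s,s')^2$, which also holds trivially if $s=s'$. The assumption on the frozen process gives $\mathbb E\|\xi_H\|^2\le\Gamma D(\omega_H^o)$. By (7) with root $o$,

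$$\sum_Hw(H)\,\mathbb E\|\xi_H\|^2\le\Gamma\,\Theta\mathcal E.\tag{10}$$

The second term is therefore at most $(m+1)\Gamma\,\Theta\mathcal E$.

For the third, $Q_j+P_j$ is the sum of the increments along the walk that leaves $t_j$, passes through $o$ and returns to $t_j$. Hence $\mathbb E\|P_j+Q_j\|^2=D(\omega_H^{t_j})$. Group the terms by the period $x=t_j\in M$. For each $x$, apply Cauchy–Schwarz with (10) and with (7) rooted at $x$. Each group contributes at most $2\sqrt\Gamma\,\Theta\mathcal E$, and there are $m$ groups.

The left side of (9) is thus at most

$$\big(m+(m+1)\Gamma+2m\sqrt\Gamma\big)\Theta\mathcal E=\Phi_m(\Gamma)\,\Theta\mathcal E.$$

It follows that

$$\min_\tau\sum_ew_e\big(d_\tau(e)^2-\Phi_m(\Gamma)\delta_e^2\big)\le0$$

for all positive weights, and by continuity for all nonnegative weights. The minimax theorem for finite games yields one distribution on spanning trees with

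$$\mathbb E_\tau\,d_\tau(e)^2\le\Phi_m(\Gamma)\,\delta_e^2\qquad\text{for every }e.$$

The corresponding mixture of extensions is a process and has the frozen law on $S$. Pairs within $S$ satisfy the bound because $\Gamma\le\Phi_m(\Gamma)$. ∎

### D.3 Proof of Corollary 3.3

Under a block schedule, two windows are disjoint exactly when their periods lie in different blocks. This gives the formula for $N$, and the lower bound follows from Theorem 3.1.

For the upper bound, start with period 1 alone, which has distortion $0$. Apply Theorem 3.2 to the rest of the first block and then to each later block. Each extension uses only the periods released so far, so the rule respects $b$. The distortion after block $a$ is at most $\Gamma_a$, where $\Gamma_1=m_1-1$ and $\Gamma_a=\Phi_{m_a}(\Gamma_{a-1})$. Equivalently,

$$\Gamma_a+1=(m_a+1)(\Gamma_{a-1}+1)+2m_a\sqrt{\Gamma_{a-1}}.$$

Put $N_a=m_1\prod_{i=2}^a(m_i+1)$ and $y_a=\sqrt{(\Gamma_a+1)/N_a}$. Then $y_1=1$, and completing the square gives

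$$y_a-y_{a-1}\le\frac{m_a}{m_a+1}N_{a-1}^{-1/2}
=\big(1+(m_a+1)^{-1/2}\big)\big(N_{a-1}^{-1/2}-N_a^{-1/2}\big).$$

Since $1+2^{-1/2}<1.71$, summing over $a$ yields $y_B\le1+1.71/\sqrt{m_1}$.

If $m_1\ge2$, this gives $y_B^2<5$. If $m_1=1$, merge the first two blocks. This changes neither $N$ nor the admissible rules, because $\gamma_1$ determines the law of $Y_1$. ∎
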